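\documentclass{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage{amsthm}
\usepackage{hyperref}

\newcommand{\term}[1]{\textbf{\textit{#1}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tk}{\widetilde{\kappa}}
\newcommand{\dBL}{d_{\mathrm{BL}}}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\Gram}{Gram}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{On the validity of kernel approximations for recurrent networks run forever in finite precision}
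\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We show that a wide recurrent layer with one fixed Haar-orthogonal or Gaussian weight matrix obeys the kernel approximation at all but a small fraction of the steps in every long time window, provided that its activations are stored in finite precision. This holds simultaneously for all initial states and all bounded input sequences whose dimension is small relative to the width. There is no injected noise, no stability assumption, and no limit on the running time. In exact arithmetic the same statement is false. The proof combines an entropy inequality with Poincar\'e recurrence.
\end{abstract}

\section{Initial definitions and statement of problem}

We study a \term{recurrent combined layer}, which updates a state $z_t \in \R^n$ according to
\[ h_t = W z_t + U s_t, \qquad z_{t+1} = \phi (h_t) . \]
Here $s_t \in \R^k$ is the input at time $t$, with $1 \leqslant k \leqslant n$, and the scalar function $\phi$ acts on each coordinate. The matrices $W \in \R^{n \times n}$ and $U \in \R^{n \times k}$ are drawn once, independently, and reused at every step. Each may follow either of two distributions. For an $n \times k$ matrix, the \term{Gaussian fan-in} distribution has iid $N (0, 1 / k)$ entries, and the scale-corrected uniform orthogonal (\term{SUO}) distribution is that of $\sqrt{n / k}$ times a uniformly random matrix with orthonormal columns. A square SUO matrix is thus Haar-distributed. Gains can be absorbed into $\phi$ and $s_t$, and a bias corresponds to a constant input coordinate.

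We call $\phi$ a \term{finite-precision activation} if its range $A$ is finite, its set of discontinuities has measure zero, and it is continuous at $0$ in the case that $0 \in A$. This is what one gets by rounding $\tanh$, ReLU or $\sin$, with any gain, to the nearest number in a fixed-point or floating-point format. Another example is the sign function, with $\sign (0) = 1$.

We also allow numerical error in the matrix products. Given $R$, a \term{run with tolerance $\eta$} is any sequence $(z_t, s_t, h_t)_{t \geqslant 0}$ such that $z_0 \in A^n$ and
\[ \| s_t \|^2 \leqslant R^2 k, \qquad \| h_t - W z_t - U s_t \|^2 \leqslant \eta n, \qquad z_{t+1} = \phi (h_t) . \]
To compare $d$ runs of the same network we place them side by side, so that $z_t$, $s_t$ and $h_t$ become matrices with $d$ columns. Their \term{kernel matrix} $K_t$, and two related $d \times d$ matrices, are
\[ K_t \equiv \frac{1}{n} z_t^{\top} z_t, \qquad S_t \equiv \frac{1}{k} s_t^{\top} s_t, \qquad \Sigma_t \equiv K_t + S_t . \]
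The kernel (or mean-field) approximation treats the $n$ rows of $h_t$ as a sample from $N (0, \Sigma_t)$. It therefore predicts that $K_{t+1} \approx \tk (\Sigma_t)$, for the \term{approximate kernel function}
\[ \tk (\Sigma) \equiv \E_{u \sim N (0, \Sigma)} [\phi (u) \phi (u)^{\top}] . \]
We measure the failure of its premise at step $t$ by the \term{defect}
\[ D_t \equiv \dBL \big( \text{empirical distribution of the rows of } h_t, \; N (0, \Sigma_t) \big), \]
where $\dBL$ is the largest difference in expectation over $1$-Lipschitz functions bounded by $1$.

Our question is whether these approximations stay accurate when the width is large but fixed, and the network is run for as long as we like.

\section{Prior results for independent weights and short times}

For a single application of an orthogonal layer, the approximation was justified by \citet{martens2021}, following the work of \citet{daniely2016} on Gaussian weights. We quote the square case.

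\begin{theorem}[Adapted from Theorem 2 of \citet{martens2021}]
  \label{thm:martens}Let $W$ be an $n \times n$ SUO matrix with $n \geqslant 3$, let $\phi$ and $\phi'$ be bounded by $C$, and fix $z \in \R^{n \times 2}$ with columns of squared norm $n$. If
  \[ \frac{n^{5 / 2}}{(n + 1)^2} \geqslant \log (2 / \delta) \text{\qquad and\qquad} \frac{n - 1}{n^{3 / 4}} \geqslant \frac{8 \sqrt{2} C^2}{\epsilon}, \]
  then any given entry of $\frac{1}{n} \phi (W z)^{\top} \phi (W z) - \tk (z^{\top} z / n)$ is at most $\epsilon$ in absolute value, with probability at least $1 - \delta$.
\end{theorem}

\begin{remark}
  Here $z$ must be chosen independently of $W$, which fails in a recurrent network after the first step. A common response is to analyze a network whose weights are redrawn at every step. This is done in the mean-field theory of \citet{chen2018}, and in the proof by \citet{dong2020} of convergence to the recurrent kernel of \citet{hermans2012}.
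\end{remark}

\begin{remark}
  With reused weights, mean-field limits are known when the number of steps is fixed and $n \rightarrow \infty$. For threshold networks this goes back to \citet{amari1977}. See also \citet{benarous1995}, \citet{moynot2002} and \citet{yang2019}, and \citet{rangan2019} for iterations involving Haar matrices. Conditioning arguments can reach nearly $n$ steps for certain message passing algorithms \citep{li2022}, but $n$ linearly independent states reveal all of $W$. That long times can matter is shown by \citet{seleznova2026}, who finds that linear Gaussian recurrences leave their infinite-width limit after about $\sqrt{n}$ steps.
\end{remark}

\begin{remark}
  In the physics literature, mean-field theory is routinely used to describe the steady state of noise-free networks, including chaotic ones \citep{sompolinsky1988,clark2026}. For sign activations the transients and the limit cycles are predicted to be exponentially long in $n$ \citep{gutfreund1988,bastolla1997}, which puts the attractors far beyond the reach of the above results. We know of no earlier theorem that justifies the approximation over unbounded times without either noise or a stability assumption.
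\end{remark}

\section{Main result}

Our main result is that finite precision is enough.

\begin{theorem}
  \label{thm:main}For every finite-precision activation $\phi$, every $d \geqslant 1$ and all $R, \epsilon > 0$, there is an $\eta > 0$ with the following property. Suppose that
  \begin{equation}
    n \geqslant \frac{\max (k, \log (1 / \delta))}{\eta} . \label{eqn:width}
  \end{equation}
  Then with probability at least $1 - \delta$ over $W$ and $U$, every collection of $d$ runs with tolerance $\eta$ satisfies
  \[ \frac{1}{T} \sum_{t = \tau}^{\tau + T - 1} D_t \leqslant \epsilon \text{\qquad and\qquad} \frac{1}{T} \sum_{t = \tau}^{\tau + T - 1} \| K_{t+1} - \tk (\Sigma_t) \| \leqslant \epsilon \]
  for all $\tau \geqslant 0$ and all $T \geqslant 1 / \eta$.
\end{theorem}

\begin{remark}
  The weights are the only source of randomness. The initial states, the inputs and the numerical errors may all be chosen by an adversary who knows $W$ and $U$. Some restriction on $k$ is then needed, since for $k = n$ and orthogonal $U$ the inputs could dictate $h_t$.
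\end{remark}

\begin{remark}
  Letting $T \rightarrow \infty$ at fixed $n$ shows that the approximation holds at every fixed point of the network, and on average over every limit cycle of any length. The $d$ runs may also be time shifts of a single run. The theorem then says that $(h_t, \ldots, h_{t + d - 1})$ is jointly Gaussian across units, with covariance given by the two-time kernel. This is the self-consistency condition of dynamical mean-field theory.
\end{remark}

\begin{remark}
  Unlike Theorem \ref{thm:martens}, our result has no explicit rate. The constant $\eta$ comes from a compactness argument, and it depends on $\phi$, and hence on the number of bits. Section \ref{sec:sharp} shows that neither the finite precision nor the time average can be dropped.
\end{remark}

When the mean-field recursion forgets its initial condition, the theorem determines the kernel itself. The next corollary applies for example to $\phi_0 = \gamma \tanh$ for every gain $\gamma$, including the chaotic ones.

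\begin{corollary}
  \label{cor:kernel}Let $\phi_0$ be bounded and continuous, with $| \phi_0 (x) / x |$ nonincreasing in $| x |$ on each half-line, and let $\tk_0$ be its approximate kernel function. Let $\alpha, R, \epsilon > 0$. If $\phi$ is a finite-precision activation and $\| \phi - \phi_0 \|_{\infty}$ is small enough, then there is an $\eta > 0$ such that, under Equation \ref{eqn:width}, the following holds with probability at least $1 - \delta$. Every pair of runs with tolerance $\eta$, and with $S_t \succeq \alpha I_2$ for all $t$, satisfies
  \[ \frac{1}{T} \sum_{t = \tau}^{\tau + T - 1} \| K_t - \widetilde{K}_t \| \leqslant \epsilon \qquad (\tau \geqslant 0, \; T \geqslant 1 / \eta), \]
  where $\widetilde{K}_0 = K_0$ and $\widetilde{K}_{t+1} = \tk_0 (\widetilde{K}_t + S_t)$ is the infinite-width recurrent kernel.
\end{corollary}

The second corollary concerns the map $z \mapsto \sign (W z)$. For Gaussian $W$ this is the parallel dynamics of the fully asymmetric Sherrington--Kirkpatrick model at zero temperature. The corollary shows that its attractors have a trivial overlap distribution.

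\begin{corollary}
  \label{cor:sign}For every $\epsilon > 0$ there is an $\eta > 0$ such that for $n \geqslant 1 / \eta$, with probability at least $1 - e^{- \eta n}$, any two orbits of $z \mapsto \sign (W z)$ in $\{ \pm 1 \}^n$ satisfy
  \[ \frac{1}{T} \sum_{t = 0}^{T - 1} \dist \left( \frac{z_t^{\top} z_t'}{n}, \{ - 1, 0, 1 \} \right) \leqslant \epsilon \qquad (T \geqslant 1 / \eta) . \]
\end{corollary}

\section{Proof of main result}

A state consists of $O (n)$ bits. A union bound over all initial states therefore costs a bounded amount of entropy per unit, however many steps we go on to examine. This forces the part of $h_t$ that is new at each step to be Gaussian, but it says little about a part that keeps coming back. To handle that part we resample everything else and run the network again. The future of the resampled run reveals the returning part, and this turns out to cancel the whole cost of the union bound.

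Several ingredients have precedents. Revealing a random matrix one product at a time is the conditioning technique of \citet{bolthausen2014}, used for Haar matrices by \citet{rangan2019}. Relative entropy with respect to a self-consistent Gaussian is the rate function of \citet{benarous1995} and \citet{moynot2002}. Equation \ref{eqn:mean} below has the form of the mean-field equations of \citet{mezard2011}. \citet{backhausz2019} used entropy inequalities obtained by counting to prove Gaussianity of almost eigenvectors of random regular graphs.

Throughout, we identify a matrix with the tuple of its columns, write $Y_i$ for the $i$-th row of $Y$, and apply functions of several variables row by row. For bounded Lipschitz $f$ and bounded $F$ we set
\[ \Gamma_f (\Sigma) \equiv \log \E_{u \sim N (0, \Sigma)} [e^{f (u)}], \qquad F_C (y) \equiv \E_{u \sim N (0, C)} [F (y + u)] . \]

\subsection*{A counting bound}

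A \term{program} consists of a finite alphabet $\cA \subset \R^p$, integers $m, r \geqslant 0$, and bounded Lipschitz functions $\psi_1, \ldots, \psi_J$. It is executed on a \term{seed} $x \in \cA^n$, a matrix $s \in \R^{k \times m}$ whose columns have norm at most $\sqrt{k}$, and an $n \times r$ matrix $g$ of iid $N (0, 1)$ variables. It computes the \term{queries}
\[ a^j = \psi_j (x, U s, g, W a^1, \ldots, W a^{j - 1}) \in \R^n \qquad (j = 1, \ldots, J) . \]
The noise $g$ is only a device of the proof. Writing $a = (a^1, \ldots, a^J)$, we put
\[ Y = (W a, U s, g), \qquad \Sigma = (a^{\top} a / n) \oplus (s^{\top} s / k) \oplus I_r . \]
A \term{decoder} assigns to each vector $y$ a probability distribution $\pi (\cdot \mid y)$ on $\cA$, in such a way that $\log \pi$ is bounded and Lipschitz in $y$. A \term{test} is a program together with a decoder and a bounded Lipschitz function $f$. Given a test, define
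\[ Z (s) \equiv \sum_{x \in \cA^n} \E_g \exp \left( \sum_{i = 1}^n \big[ f (Y_i) + \log \pi (x_i \mid Y_i) \big] - n \Gamma_f (\Sigma) \right) . \]
Let $\Omega$ be the event that $\| W \| \leqslant 3$ and $\| U \| \leqslant 3 \sqrt{n / k}$. By the usual bound on the norm of a Gaussian matrix, $P (\Omega) \geqslant 1 - 2 e^{- n / 2}$.

\begin{proposition}
  \label{prop:count}For each test we have $\E_{W, U} [1_{\Omega} Z (s)] \leqslant e^{O (\sqrt{n})}$ as $n \rightarrow \infty$, uniformly in $k \leqslant n$ and $s$.
\end{proposition}

\begin{proof}
  Call a matrix with $n$ rows \emph{standard} if it has iid $N (0, 1)$ entries, or is $\sqrt{n}$ times a uniformly random matrix with orthonormal columns.

  Fix $x$, and condition on $U$ and $g$. The Gram--Schmidt process gives orthonormal vectors $o_1, \ldots, o_J$ with $a^j \in \operatorname{span} (o_1, \ldots, o_j)$, where $o_j$ is a function of $W o_1, \ldots, W o_{j - 1}$. (If $a^j$ adds no new direction, we choose $o_j$ by a fixed rule.) Given these earlier products, $W o_j$ is $N (0, I / n)$ in the Gaussian case, and is uniform on the unit sphere of their orthogonal complement in the SUO case. So $X_W = \sqrt{n} (W o_1, \ldots, W o_J)$ is standard and independent of $(U, g)$. We have $W a = X_W L_W^{\top}$ for a random matrix $L_W$ with $L_W L_W^{\top} = a^{\top} a / n$, and $L_W$ lies in a bounded set that depends only on the program.

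  Similarly $U s = X_U L_U^{\top}$, where $X_U$ is standard with at most $m$ columns, and $L_U$ is nonrandom with $L_U L_U^{\top} = s^{\top} s / k$. Thus $Y = X L^{\top}$ and $\Sigma = L L^{\top}$, where $X = (X_W, X_U, g)$ has independent blocks and $L = L_W \oplus L_U \oplus I_r$.

  Next we replace $X$ by a Gaussian matrix. If $G$ is $n \times J$ with iid $N (0, 1)$ entries and $M = G^{\top} G / n$, then $G M^{- 1 / 2}$ is standard of the second kind and is independent of $M$. Moreover
  \[ \| G - G M^{- 1 / 2} \|_F^2 = n \| M^{1 / 2} - I \|_F^2 \leqslant n \| M - I \|_F^2, \]
  and the right side has mean $J (J + 1)$. Multiplying each orthogonal block of $X$ by an independent copy of the appropriate $M^{1 / 2}$, we obtain a matrix $G$ with iid $N (0, 1)$ entries. It satisfies $\| X - G \|_F = O (1)$ on an event $\Omega'$ that has probability at least $1 / 2$ and is independent of $(W, U, g)$.

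  Let $\mathcal{L}$ be an $n^{- 1 / 2}$-net of the possible values of $L$ in which only the block $L_W$ varies. We can take it to have $n^{O (1)}$ elements and not to depend on $x$. On $\Omega$ we have $\| X_W \|_F = O (\sqrt{n})$. So on $\Omega \cap \Omega'$, the point $L' \in \mathcal{L}$ nearest to $L$ satisfies $\| X L^{\top} - G L'^{\top} \|_F = O (1)$. The functions $f$, $\log \pi$ and $L \mapsto \Gamma_f (L L^{\top})$ are Lipschitz, so replacing $(X, L)$ by $(G, L')$ changes the exponent in $Z (s)$ by $O (\sqrt{n})$. The contribution of $x$ to $\E [1_{\Omega} Z (s)]$ is therefore at most
  \[ 2 e^{O (\sqrt{n})} \sum_{L' \in \mathcal{L}} \E_G \left[ \prod_{i = 1}^n \pi (x_i \mid L' G_i) \, e^{f (L' G_i) - \Gamma_f (L' L'^{\top})} \right] . \]
  Summing over $x \in \cA^n$ removes the factors $\pi$. Each remaining expectation equals $1$, by the definition of $\Gamma_f$.
\end{proof}

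\subsection*{The limiting space}

Fix a countable family of tests which is dense in the following sense: the functions in any test are locally uniform limits of those in a sequence of tests from the family, with uniformly bounded sup norms and Lipschitz constants. Such a family exists by the Arzel\`a--Ascoli theorem, since only the size of $\cA$ matters. Fix also a $(k / n) \sqrt{k}$-net $\mathcal{N}$ of the ball of radius $\sqrt{k}$ in $\R^k$, with $| \mathcal{N} | \leqslant (3 n / k)^k$.

We call a sequence of nonrandom pairs $(W, U) \in \Omega$, with $n \rightarrow \infty$ and $k / n \rightarrow 0$, \term{admissible} if every test in the family satisfies
\[ \limsup \frac{1}{n} \log \max_{s \in \mathcal{N}^m} Z (s) \leqslant 0 . \]
When $k / n \rightarrow 0$ we have $| \mathcal{N} | = e^{o (n)}$. By Proposition \ref{prop:count} and Markov's inequality, for fixed $j$ the probability that $\Omega$ fails, or that one of the first $j$ tests has $\max_s Z (s) > e^{n / j}$, is then exponentially small in $n$. Letting $j$ grow along a subsequence gives the following fact.
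\begin{quote}
  $(\ast)$ Given events of probability $e^{- o (n)}$, with $n \rightarrow \infty$ and $k / n \rightarrow 0$, one can choose an admissible sequence from a subsequence of these events.
\end{quote}

Now fix an admissible sequence, and a free ultrafilter on its index set. Limits along the sequence are taken with respect to this ultrafilter, so that every bounded sequence of numbers converges. From here on, $\E$ refers only to an auxiliary family $g_1, g_2, \ldots$ of independent $N (0, I_n)$ vectors.

Let $\cH$ consist of the sequences of random vectors $y \in \R^n$, each a function of the $g_j$, for which $\E \| y \|^2 / n$ is bounded. We give it the inner product $\langle y, y' \rangle = \lim \E [y^{\top} y'] / n$ and identify sequences at distance zero. This is an ultraproduct of Hilbert spaces, and so is a Hilbert space. The expectation $\E$ acts on it as the orthogonal projection onto the nonrandom elements. We define $\cS$ in the same way from nonrandom vectors in $\R^k$, using $\lim s^{\top} s' / k$. The weights give a bounded linear map
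\[ V : \cH \oplus \cS \oplus \ell^2 \rightarrow \cH, \qquad V (a, s, c) = W a + U s + \sum_j c_j g_j . \]
For $e = (a, s, c)$ we write $\E e = (\E a, s, 0)$. We write $\Gram (e)$ for the matrix of inner products of a finite tuple $e$.

A finite tuple $y$ in $\cH$ has a probability distribution $\law (y)$, defined by
\[ \int F \, d \law (y) = \Av [F (y)] \equiv \lim \E \frac{1}{n} \sum_{i = 1}^n F (y_i) \]
for bounded continuous $F$. (Bounded second moments provide tightness.) Bounded Lipschitz functions act continuously on tuples in $\cH$. Suppose instead that $F$ is bounded, measurable, and continuous almost everywhere for $\law (y)$. Then it can be squeezed between bounded Lipschitz functions whose integrals are arbitrarily close. So $F (y)$ does not depend on the sequence representing $y$, it is a limit in $\cH$ of bounded Lipschitz functions of $y$, and the last display still holds.

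A seed will now mean a sequence of possibly random $x \in \cA^n$, with $\cA$ fixed. Its entropy per unit is $H (x) \equiv \lim \Ent (x) / n$, where $\Ent$ is Shannon entropy. Let $I \subset \N$ be such that $x$ is a function of the $g_j$ with $j \notin I$. We define $\cP (x, I) \subset \cH$ to be the closure of the set of all queries of all programs executed on $x$, with arbitrary inputs and with noise vectors from $(g_j)_{j \in I}$. We also define
\[ \cK (x, I) \equiv \cP (x, I) \oplus \cS \oplus \ell^2 (I) . \]
Finitely many programs can be combined into one. It follows that $\cP (x, I)$ is a linear subspace, and that it contains every bounded Lipschitz function of finitely many elements of $\cP (x, I)$ and $V \cK (x, I)$.

We will only use seeds whose columns lie in $\cP (x^{\circ}, \N)$ for some nonrandom seed $x^{\circ}$, and \emph{we assume this of all seeds below}. Nonrandom seeds qualify, with $x^{\circ} = x$.

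\begin{proposition}
  \label{prop:entropy}For every finite tuple $e$ in $\cK (x, I)$, every bounded Lipschitz $f$ and every decoder $\pi$,
  \[ \Av [f (V e)] \leqslant \Gamma_f (\Gram (e)) - \Av [\log \pi (x \mid V e)] - H (x) . \]
\end{proposition}

\begin{proof}
  Take a test from the countable family, with inputs from $\mathcal{N}$. We apply Jensen's inequality in $g$, and then the Gibbs inequality $\log \sum_x e^{w (x)} \geqslant \E [w (x)] + \Ent (x)$. As $x$ is independent of $g$, this gives
  \[ \log Z (s) \geqslant \E \left[ \sum_{i = 1}^n \big[ f (Y_i) + \log \pi (x_i \mid Y_i) \big] - n \Gamma_f (\Sigma) \right] + \Ent (x) . \]

  We claim that $\Sigma$ concentrates. Queries computed from a nonrandom seed have bounded entries and are $O (1)$-Lipschitz functions of the noise. So for two such queries, $a^{\top} a' / n$ has variance $O (1 / n)$ by the Gaussian Poincar\'e inequality, and
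  \[ \lim \E \big| a^{\top} a' / n - \langle a, a' \rangle \big| = 0 . \]
  This property passes to the closure $\cP (x^{\circ}, \N)$, which contains $\cP (x, I)$.

  Dividing by $n$ and using admissibility, we get the stated inequality for the tuple $e$ that lists the queries, inputs and noise coordinates of the program, for which $V e = Y$. Both sides are continuous in $e$, and under the approximation of tests described above. Each input is equal in $\cS$ to its nearest net point. So the inequality holds for all tests and all inputs. Composing $f$ and $\pi$ with a linear map extends it to linear combinations of the listed elements, and these are dense in $\cK (x, I)$.
\end{proof}

Taking $\pi$ to be uniform gives the crude bound
\begin{equation}
  \Av [f (V e)] \leqslant \Gamma_f (\Gram (e)) + \log | \cA |, \label{eqn:crude}
\end{equation}
whose last term does not depend on the length of the tuple $e$.

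This bound lets us apply the discontinuous function $\phi$. Its set of discontinuities $B$ is closed, because its range is finite. For a single element $e \neq 0$, take $f = \lambda (1 - \dist (\cdot, B) / \beta)_+$ in Equation \ref{eqn:crude}, and let $\beta \rightarrow 0$ and then $\lambda \rightarrow \infty$. This shows that $\law (V e)$ gives no mass to $B$. Call $e$ \term{proper} if $\| e \| \geqslant \min_{a \in A} | a |$. If $e = 0$ is proper then $0 \in A$, and so $0 \notin B$. Hence
\begin{equation}
  e \in \cK (x, I) \text{ is proper} \quad \Longrightarrow \quad \law (V e) (B) = 0 \text{ \ and \ } \phi (V e) \in \cP (x, I) . \label{eqn:proper}
\end{equation}
Note that $(a, s, c)$ is proper whenever the entries of $a$ lie in $A$.

The crude bound also shows that $V$ sends new directions to independent Gaussians.

\begin{proposition}
  \label{prop:null}Let $e$ be a tuple in $\cK (x, I)$. Let $e^1, e^2, \ldots$ be tuples in $\cK (x, I)$ that converge weakly to zero, with $\Gram (e^j) \rightarrow C$. Then
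  \[ \law (V e, V e^j) \rightarrow \law (V e) \otimes N (0, C) . \]
\end{proposition}

\begin{proof}
  Suppose not. Then there are a number $\lambda > 0$ and a Lipschitz function $F$, with $| F | \leqslant 1$ and $\E_{u \sim N (0, C)} [F (y, u)] = 0$ for all $y$, such that $\Av [F (V e, V e^j)] \geqslant \lambda$ for infinitely many $j$. Given $N$, weak convergence lets us choose $N$ of these indices so that $\Gram (e, e^{j_1}, \ldots, e^{j_N})$ is arbitrarily close to $\Gram (e) \oplus C \oplus \cdots \oplus C$.

  Let $f (y, u_1, \ldots, u_N) = \lambda \sum_i F (y, u_i)$. At this block-diagonal matrix we have $\Gamma_f \leqslant N \lambda^2 / 2$, by Hoeffding's lemma applied conditionally on $y$. Equation \ref{eqn:crude} now gives $N \lambda^2 \leqslant N \lambda^2 / 2 + \log | \cA |$, which is false for large $N$.
\end{proof}

It follows that the fluctuations produced by the auxiliary noise are Gaussian at a typical unit, even when the seed depends on the weights.

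\begin{proposition}
  \label{prop:fluct}Let $x$ be nonrandom, let $e$ be a tuple in $\cK (x, \N)$, and put $\bar{e} = \E e$ and $C = \Gram (e - \bar{e})$. If $F$ is bounded, measurable, and continuous almost everywhere for $\law (V e)$, then
  \[ \E [F (V e)] = F_C (V \bar{e}) \qquad \text{in } \cH . \]
\end{proposition}

\begin{proof}
  By squeezing we may assume that $F$ is Lipschitz, and then by density that $e$ involves only finitely many noise vectors. Let $e^1, e^2, \ldots$ be copies of $e$ that use disjoint sets of noise vectors. The tuples $e^j - \bar{e}$ are mutually orthogonal and have Gram matrix $C$, so they converge weakly to zero. In particular $\bar{e}$ lies in $\cK (x, \N)$.

  The law of $(V \bar{e}, V (e^j - \bar{e}), V (e^{j + 1} - \bar{e}))$ does not depend on $j$. By Proposition \ref{prop:null} it must therefore equal $\law (V \bar{e}) \otimes N (0, C) \otimes N (0, C)$. Since $V e^1$ and $V e^2$ are independent copies of $V e$, we get
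  \[ \| \E [F (V e)] - F_C (V \bar{e}) \|^2 = \big\langle F (V e^1) - F_C (V \bar{e}), \; F (V e^2) - F_C (V \bar{e}) \big\rangle = 0 . \qedhere \]
\end{proof}

\subsection*{Recurrence and resampling}

\begin{proof}[Proof of Theorem \ref{thm:main}]
  We first note that the bound on $D_t$ implies the one on $K_{t+1}$. The matrices $\Sigma_t$ range over a compact set, on which $\phi (u) \phi (u)^{\top}$ is continuous almost everywhere for $N (0, \Sigma)$. By the portmanteau theorem and compactness, there is a constant $C_{\epsilon}$ with $\| K_{t+1} - \tk (\Sigma_t) \| \leqslant \epsilon / 2 + C_{\epsilon} D_t$. Also, the tail of a run is a run, so we may take $\tau = 0$.

  \emph{Step 1: an infinite run with many defects.} Suppose that the bound on $D_t$ fails for some $\epsilon$ and each $\eta = 1, 1 / 2, 1 / 3, \ldots$ Then for each such $\eta$ there are $k \leqslant \eta n$, and an event of probability greater than $e^{- \eta n}$, on which some $d$ runs with tolerance $\eta$ have $\sum_{t < T} D_t > \epsilon T$ for some $T \geqslant 1 / \eta$. By $(\ast)$ we can choose an admissible sequence from these events, together with such runs.

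  Let $t_0 \in \{ 0, \ldots, T \}$ minimize $\sum_{t < t_0} (D_t - \epsilon / 2)$. Every average of $D_t$ that starts at $t_0$ and ends before $T$ is at least $\epsilon / 2$. Since $D_t \leqslant 2$, we also have $T - t_0 \geqslant \epsilon T / 4 \rightarrow \infty$. We restart the runs at $t_0$.

  Passing to the limit, we obtain nonrandom $d$-tuples $e_t = (z_t, s_t, 0)$ for all $t \geqslant 0$, with $h_t = V e_t$ in $\cH$ because the tolerance tends to zero. Regard $z_0$ as a seed with alphabet $A^d$. By Equation \ref{eqn:proper} and induction, each $e_t$ lies in $\cK \equiv \cK (z_0, \N)$, and $z_{t+1} = \phi (V e_t)$. The limiting defects are
  \[ D_t = \dBL \big( \law (V e_t), N (0, \Gram (e_t)) \big), \]
  and they satisfy $\frac{1}{T} \sum_{t < T} D_t \geqslant \epsilon / 2$ for every $T$.

  \emph{Step 2: a recurrent weak limit.} The $e_t$ are bounded and span a separable subspace of $\cK$. So the triples $(e_t, \Gram (e_t), D_t)$ lie in a compact metrizable space $\mathcal{X}$, if the first coordinate is given the weak topology. Their sequence is a point of $\mathcal{X}^{\N}$. Take a limit point of the uniform measures on its first $T$ shifts. This measure is shift-invariant, is supported on limit points of those shifts, and gives the initial defect a mean of at least $\epsilon / 2$. By the Poincar\'e recurrence theorem, almost every point is recurrent. There is therefore a sequence $(\bar{e}_l, \bar{\Sigma}_l, \bar{D}_l)_{l \geqslant 0}$ with $\bar{D}_0 > 0$, and there are times $t_j \rightarrow \infty$ and $l_j \rightarrow \infty$, such that for every $l$
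  \begin{equation}
    e_{t_j + l} \rightharpoonup \bar{e}_l, \qquad \Gram (e_{t_j + l}) \rightarrow \bar{\Sigma}_l, \qquad D_{t_j} \rightarrow \bar{D}_0, \qquad \bar{e}_{l_j} \rightharpoonup \bar{e}_0 . \label{eqn:recur}
  \end{equation}
  Here $\rightharpoonup$ denotes weak convergence. The $\bar{e}_l$ are nonrandom tuples in $\cK$. Write
  \[ \bar{e}_l = (b_l, \bar{s}_l, 0), \qquad \mu_l = V \bar{e}_l, \qquad C_l = \bar{\Sigma}_l - \Gram (\bar{e}_l) = \lim_j \Gram (e_{t_j + l} - \bar{e}_l) . \]

  By Proposition \ref{prop:null}, $\law (V e_{t_j + l})$ converges to the convolution $\law (\mu_l) \ast N (0, C_l)$. In particular
  \begin{equation}
    \dBL \big( \law (\mu_0) \ast N (0, C_0), \; N (0, \bar{\Sigma}_0) \big) = \bar{D}_0 > 0 . \label{eqn:bad}
  \end{equation}
  The convolution is the law of $V (b_l, \bar{s}_l, c)$ for any tuple $c$ in $\ell^2$ with Gram matrix $C_l$. The tuple $(b_l, \bar{s}_l, c)$ has Gram matrix $\bar{\Sigma}_l$, so its members are proper, and the marginals of the convolution give no mass to $B$. By Fubini's theorem, it follows that the distribution of $\phi (y + u)$, for $u \sim N (0, C_l)$, is continuous in $y$ at $\law (\mu_l)$-almost every $y$. These facts justify passing to the limit in the functions below.

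  We claim that
  \begin{equation}
    b_{l + 1} = \phi_{C_l} (\mu_l), \qquad \lim_j \Gram (z_{t_j + l + 1}) = \Av [(\phi \phi^{\top})_{C_l} (\mu_l)] . \label{eqn:mean}
  \end{equation}
  The second identity follows from the convergence of laws. For the first, let $r_j = \phi (V e_{t_j + l}) - \phi_{C_l} (\mu_l)$. For fixed $i$, Proposition \ref{prop:null} with $e = (\bar{e}_l, e_{t_i + l})$ shows that all inner products between $r_i$ and $r_j$ tend to zero as $j \rightarrow \infty$. A bounded sequence with this property converges weakly to zero. Since $r_j \rightharpoonup b_{l + 1} - \phi_{C_l} (\mu_l)$, the claim follows.

  \emph{Step 3: a resampled run.} Choose $d$-tuples $c_0, c_1, \ldots$ in $\ell^2$ with disjoint finite supports, such that
  \[ \Gram (c_0) = C_0, \qquad \Gram (c_l) = \lim_j \Gram (s_{t_j + l} - \bar{s}_l) \quad (l \geqslant 1) . \]
  These limits exist by Equations \ref{eqn:recur} and \ref{eqn:mean}. Define
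  \[ e_0' = (b_0, \bar{s}_0, c_0), \qquad z_{l + 1}' = \phi (V e_l'), \qquad e_{l + 1}' = (z_{l + 1}', \bar{s}_{l + 1}, c_{l + 1}) . \]
  By Equation \ref{eqn:proper}, all the $e_l'$ are tuples of proper elements of $\cK$. Put $\Delta_l = e_l' - \bar{e}_l$.

  We first show that $\E e_l' = \bar{e}_l$ and $\Gram (\Delta_l) = C_l$. This is clear for $l = 0$. If it holds for $l$, then Proposition \ref{prop:fluct} and Equation \ref{eqn:mean} give $\E z_{l + 1}' = b_{l + 1}$ and $\Gram (z_{l + 1}') = \lim_j \Gram (z_{t_j + l + 1})$. Hence
  \[ \Gram (\Delta_{l + 1}) = \lim_j \Gram (z_{t_j + l + 1} - b_{l + 1}) + \Gram (c_{l + 1}) = C_{l + 1} . \]

  Next we show that the tuples $\Delta_l$ are mutually orthogonal. Since the supports of the $c_l$ are disjoint, $\Delta_0 = (0, 0, c_0)$ is orthogonal to $\Delta_m$ for all $m \geqslant 1$. Suppose that $\Delta_l$ and $\Delta_m$ are orthogonal, with $l < m$. Apply Proposition \ref{prop:fluct} to the tuple $(e_l', e_m')$, for which $C = C_l \oplus C_m$. It shows that the inner products between $z_{l + 1}'$ and $z_{m + 1}'$ equal those between their means $b_{l + 1}$ and $b_{m + 1}$. So $\Delta_{l + 1}$ and $\Delta_{m + 1}$ are orthogonal, and induction covers all pairs.

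  It follows that $\Delta_l \rightharpoonup 0$. Together with the recurrence in Equation \ref{eqn:recur}, this gives
  \begin{equation}
    e_{l_j}' \rightharpoonup \bar{e}_0 . \label{eqn:return}
  \end{equation}

  \emph{Step 4: cancelling the entropy.} We now use the random seed $x = z_1'$, with alphabet $\cA = A^d$, and let $I$ be the complement of the support of $c_0$. By Equation \ref{eqn:proper} and induction, $e_l'$ lies in $\cK (x, I)$ for every $l \geqslant 1$. Closed subspaces are weakly closed, so Equation \ref{eqn:return} shows that $\bar{e}_0$ lies in $\cK (x, I)$ as well. Proposition \ref{prop:entropy} therefore gives
  \begin{equation}
    \Av [f (\mu_0)] \leqslant \Gamma_f (\Gram (\bar{e}_0)) - \Av [\log \pi (x \mid \mu_0)] - H (x) \label{eqn:final}
  \end{equation}
  for every $f$ and every decoder $\pi$.

  Let $p (\cdot \mid y)$ be the distribution of $\phi (y + u)$ for $u \sim N (0, C_0)$. Representing $\mu_0$ by a nonrandom sequence, we see that the rows of $x$ are independent, and that the $i$-th has distribution $p (\cdot \mid (\mu_0)_i)$. Thus $H (x) = \Av [\Ent p (\cdot \mid \mu_0)]$. For $0 < \beta < 1$, take $\pi = (1 - \beta) \hat{p} + \beta / | \cA |$, where $\hat{p}$ is a Gaussian mollification of $p$ in $y$. This is a decoder. As the mollification is removed, $\hat{p} \rightarrow p$ almost everywhere for $\law (\mu_0)$, and so $- \Av [\log \pi (x \mid \mu_0)]$ tends to a limit that is at most $H (x) - \log (1 - \beta)$. Letting $\beta \rightarrow 0$ in Equation \ref{eqn:final}, we obtain
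  \[ \Av [f (\mu_0)] \leqslant \Gamma_f (\Gram (\bar{e}_0)) \]
  for all bounded Lipschitz $f$. Replacing $f$ by $\lambda f$, dividing by $\lambda$, and letting $\lambda \rightarrow 0$ from both sides shows that $\law (\mu_0) = N (0, \Gram (\bar{e}_0))$. Since $\Gram (\bar{e}_0) + C_0 = \bar{\Sigma}_0$, this contradicts Equation \ref{eqn:bad}.
\end{proof}

\section{Proofs of the corollaries}

\begin{proof}[Proof of Corollary \ref{cor:kernel}]
  Let $C = \| \phi_0 \|_{\infty} + 1$, and assume that $\| \phi \|_{\infty} \leqslant C$. We consider the recursion $K \mapsto \tk_0 (K + S_t)$ on positive semidefinite matrices with diagonal entries at most $C^2$. We claim that for some $\ell$, any two solutions with the same $S_t$ are within $\epsilon / 4$ of each other after $\ell$ steps. By compactness, it is enough to show that two solutions defined for all negative times must agree. We may assume that $\phi_0$ is not identically zero.

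  Let $Q (q) = \E_{u \sim N (0, q)} [\phi_0 (u)^2]$. By hypothesis $Q (q) / q$ is nonincreasing, and by the form of the Gaussian density $\sqrt{q} Q (q)$ is nondecreasing. So $\log Q$ is a $1$-Lipschitz function of $\log q$. A diagonal entry of $K + S_t$ evolves by $q \mapsto Q (q) + \sigma$ for some $\sigma \geqslant \alpha$. This map contracts distances in $\log q$ by the factor $C^2 / (C^2 + \alpha)$. Hence the diagonals $(q_t, q_t')$ of the two solutions agree.

  The correlation coefficient $c$ of $K + S_t$ then evolves by
  \[ c \mapsto \frac{\sum_{j \geqslant 0} w_j w_j' c^j + [S_{t + 1}]_{1, 2}}{\sqrt{q_{t + 1} q_{t + 1}'}}, \]
  where $w_j$ and $w_j'$ are the normalized Hermite coefficients of $\phi_0 (\sqrt{q_t} \, \cdot)$ and $\phi_0 (\sqrt{q_t'} \, \cdot)$. For complex $| c | \leqslant 1$, the Cauchy--Schwarz inequality and $S_{t + 1} \succeq \alpha I_2$ bound the numerator by $\sqrt{(q_{t + 1} - \alpha) (q_{t + 1}' - \alpha)}$. So the map is holomorphic on the unit disc, and sends the closed disc into the disc of radius $\theta = 1 - \alpha / (C^2 + R^2)$. By the Schwarz--Pick lemma it contracts hyperbolic distances by the factor $\theta$. The correlations therefore agree too, which proves the claim.

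  By uniform continuity there is now an $\epsilon' > 0$ such that $\| K_t - \widetilde{K}_t \| \leqslant \epsilon / 2$ whenever $\| K_{i + 1} - \tk_0 (\Sigma_i) \| \leqslant 2 \epsilon'$ at each of the $\ell$ preceding steps. If $\| \phi - \phi_0 \|_{\infty}$ is small enough then $\| \tk - \tk_0 \| \leqslant \epsilon'$ everywhere. Apply Theorem \ref{thm:main} with accuracy $\epsilon''$. By Markov's inequality, the fraction of times in a window at which this condition fails is at most $\ell \epsilon'' / \epsilon' + \ell / T$. The kernels are bounded, so the result follows on taking $\epsilon''$ and $\eta$ small.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sign}]
  Let $c_t = z_t^{\top} z_t' / n$. The off-diagonal entry of $\tk (\Sigma_t)$ is $\frac{2}{\pi} \arcsin c_t$. Applying Theorem \ref{thm:main} with $k = 1$, zero inputs and accuracy $\epsilon'$, and then telescoping, we get
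  \[ \frac{1}{T} \sum_{t < T} \left( | c_t | - \frac{2}{\pi} \arcsin | c_t | \right) \leqslant \epsilon' + \frac{1}{T} . \]
  The summand is a continuous nonnegative function of $c_t$ that vanishes only at $- 1$, $0$ and $1$. So it suffices to take $\epsilon'$ and $\eta$ small.
\end{proof}

\section{Are rounding and averaging necessary?}\label{sec:sharp}

One might expect Theorem \ref{thm:main} to hold for smooth activations without any rounding. It does not.

\begin{proposition}
  \label{prop:exact}There is an $\omega$ such that for $\phi (x) = \sin (\omega x)$, SUO weights and zero inputs, the following holds with probability tending to $1$ as $n \rightarrow \infty$. Some exact orbit satisfies $| K_{t+1} - \tk (K_t) | \geqslant 1 / 4$ for all $t \geqslant 0$.
\end{proposition}

\begin{proof}
  We use the partial coloring lemma of \citet{lovett2015}, in the following form. Let $v_1, \ldots, v_n \in \R^m$ and $y \in [0, 1]^m$, and let $c \geqslant 0$ satisfy $n e^{- c^2 / 16} \leqslant m / 16$. Then there is a $y' \in [0, 1]^m$, with at least half of its coordinates in $\{ 0, 1 \}$, such that $| v_j^{\top} (y' - y) | \leqslant c \| v_j \|$ for all $j$.

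  By concentration on the sphere and a union bound, with probability tending to $1$, for every $m$ the restriction of any column of $W$ to any $m$ coordinates has squared norm $O ((m / n) \log (e n / m))$. Given $y \in \R^n$, we apply the lemma repeatedly to the fractional parts of its non-integer coordinates, with $v_j$ the restricted columns. A round with $m$ such coordinates changes $W^{\top} y$ by $O (\sqrt{m / n} \log (16 n / m))$ in the sup norm, and at least halves $m$. Summing over the rounds, we find a $p \in \mathbb{Z}^n$ with $\| W^{\top} (p - y) \|_{\infty} \leqslant C_0$, for an absolute constant $C_0 \geqslant 1$.

  Let $\omega = 16 \pi C_0$ and $\mathcal{Q} = [1 / 8, 3 / 8]^n$. For $z' \in \mathcal{Q}$ and any $p \in \mathbb{Z}^n$, the vector
  \[ z = W^{\top} (\arcsin z' + 2 \pi p) / \omega \]
  satisfies $\phi (W z) = z'$. By the previous paragraph we can choose $p$ so that $z$ is within $2 \pi C_0 / \omega = 1 / 8$ of the center of $\mathcal{Q}$ in the sup norm. So every point of $\mathcal{Q}$ has a preimage in $\mathcal{Q}$, and by compactness some orbit stays in $\mathcal{Q}$ forever. On this orbit $1 / 64 \leqslant K_t \leqslant 9 / 64$, whereas $\tk (K_t) = (1 - e^{- 2 \omega^2 K_t}) / 2 \geqslant 0.49$.
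\end{proof}

By Theorem \ref{thm:main}, rounding this activation to any fixed number of bits destroys all such orbits once the network is wide enough.

The time average cannot be replaced by a fixed burn-in period either.

\begin{proposition}
  Let $\phi = \sign$ and $d = 1$, with SUO weights and zero inputs. For every $t$ there is a $c > 0$ such that, with probability tending to $1$, some exact run has $D_t \geqslant c$.
\end{proposition}

\begin{proof}
  Let $\mathbf{1}$ be the all-ones vector, and let $u_l = (W^{\top})^{t + 1 - l} \mathbf{1}$ for $0 \leqslant l \leqslant t + 1$. Each $u_l$ has norm $\sqrt{n}$, and its distribution is invariant under rotations fixing $\mathbf{1}$. So with probability tending to $1$, the mean fourth power of its entries is bounded by an absolute constant. By $(\ast)$ it suffices to consider an admissible sequence with this property, and to find a $c$ that depends only on $t$.

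  For small $\gamma > 0$, choose a nonrandom seed $x$ with $\| x - u_0 \| \leqslant \gamma$ in $\cH$, and start from $z_0 = \sign (\gamma x + g_1) \in \cP (x, \N)$. By Proposition \ref{prop:fluct}, the means $b_l = \E z_l$ satisfy $b_0 = \phi_1 (\gamma x)$ and $b_{l + 1} = \phi_v (W b_l)$, with $v = 1 - \| b_l \|^2$. For $v \geqslant 1 / 2$, the smoothed function $\phi_v$ is $2$-Lipschitz and $\phi_v (y) = \rho y + O (y^2 + (1 - v) | y |)$, where $\rho = \sqrt{2 / \pi}$. By induction $b_l = \rho^{l + 1} \gamma u_l + O (\gamma^2)$ in $\cH$, and hence
  \[ \langle \mathbf{1}, h_t \rangle = \rho^{t + 1} \gamma + O (\gamma^2) . \]
  Fixing $\gamma$ small, we see that for some realization of $z_0$ the entries of $h_t$ have mean at least $\rho^{t + 1} \gamma / 2$. Their mean square is $1$. Testing against a clipped multiple of the identity function then bounds $D_t$ from below.
\end{proof}

\section{Future directions}

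The main question left open is the size of $\eta$ in Theorem \ref{thm:main}. We conjecture that for a rounded smooth activation, the window length need only grow linearly with the number of bits. In exact arithmetic, Proposition \ref{prop:exact} rules out a statement about all initial states for general smooth activations. The conclusion may still hold for Lebesgue-almost every initial state, and our method does not decide this.

\end{document}
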